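# Continuous cut-generating rules and the space of maximal S-free sets

Claude

*Autonomous unpublished manuscript*

**Abstract.** Gomory's function depends continuously on the fractional point that it cuts off. We ask whether minimal cut-generating functions (CGF's) can always be chosen in this way, and what shape the family of all choices has. Let $S$ be a nonempty closed proper subset of $\mathbb R^q$. We show that a minimal CGF and a maximal $S$-free set can both be chosen continuously in the point to be separated. We deduce that the space of all full-dimensional maximal $S$-free sets, under set convergence, is homotopy equivalent to $\mathbb R^q\setminus S$.

At a fixed point, the minimal CGF's form a contractible space. Strongly minimal CGF's behave differently. For some planar $S$ they admit no continuous choice, and every finite simplicial complex occurs, up to homotopy and for a suitable $S$, as an open and closed part of their space.

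For $S=\mathbb Z^q$ we find two sharp thresholds. A continuous choice of maximal lattice-free sets with at most $k$ facets exists exactly when $k\ge q+1$, and we give one in closed form whose CGF's are all extreme. The inclusion of the sets with at most $k$ facets into the whole space is a homotopy equivalence exactly when $k\ge 2^q$.

*Key words:* Integer programming; Convex analysis; $S$-free sets; Continuous selections; Homotopy type

*MSC2020 Subject Classification:* Primary: 90C11, 52A41; Secondary: 54C65, 55M35

---

## 1. Introduction

Throughout, $S\subset\mathbb R^q$ is a nonempty closed set whose complement $\Omega:=\mathbb R^q\setminus S$ is nonempty. Given $f\in\Omega$ and a matrix $R=[r_1\dots r_n]$, one wants to separate the origin from

$$X=\{x\in\mathbb R^n_+ : f+Rx\in S\}. \tag{1}$$

A *cut-generating function* (CGF) at $f$ is a function $\rho:\mathbb R^q\to\mathbb R$ such that $\sum_j\rho(r_j)x_j\ge1$ is valid for (1), whatever $n$ and $R$ are.

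Conforti, Cornuéjols, Daniilidis, Lemaréchal and Malick [10] developed the theory of these functions for arbitrary $S$. They related them to $S$-free sets and obtained maximal $S$-free sets from Zorn's lemma. They also found that two notions of optimality must be kept apart. A CGF is *minimal* if no other CGF lies below it, and *strongly minimal* if it is the smallest representation of a maximal $S$-free set.

In that theory $f$ is fixed and placed at the origin. Here we let it move.

### 1.1 Motivating examples

**Example 1.1 (Choosing a row)** For $S=\mathbb Z$ and $0<f<1$, the only minimal CGF is Gomory's function $\max\{r/(1-f),\,-r/f\}$. It is continuous in $f$. For $S=\mathbb Z^q$, one obtains a minimal CGF by applying this function to a most fractional coordinate of $f$. Continuity is then lost: near a tie, an arbitrarily small change of $f$ replaces the cut by a quite different one. □

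**Example 1.2 (Two families that can be listed)** If $S=\{0\}$, the maximal $S$-free sets are the half-spaces with $0$ on their boundary, and they form a sphere. If $\Omega$ is convex, the only maximal $S$-free set is its closure. In both cases the family has the homotopy type of $\Omega$. □

For most $S$ no such list is available. The family may be infinite-dimensional, and a limit of maximal sets need not be maximal.

### 1.2 Introducing rules

A *rule* assigns to every $f\in\Omega$ an object that separates it. We speak of

- a *set rule* if this object is a maximal $S$-free set with $f$ in its interior;
- a *minimal rule* if it is a minimal CGF at $f$;
- a *strongly minimal rule* if it is a strongly minimal CGF at $f$.

Our question has two parts. *Which of these rules can be continuous? And what is the topology of the spaces from which they choose?*

We will see that the first two kinds can always be continuous, while the third cannot. As a consequence, the coincidence in Example 1.2 holds for every $S$.

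### 1.3 Scope of the paper

Most work on maximal $S$-free sets describes them one at a time. This is done for lattices in [14, 4] and for one quadratic inequality in [17, 18]; a maximality criterion for general $S$ is also given in [17].

The topological results known to us concern lattices. Bárány, Howe, Scarf and Shallcross [2, 3] determine the topology of a simplicial complex that encodes the maximal lattice-free bodies with prescribed generic facet normals. Averkov and Basu [1] prove that unique lifting is a closed property among maximal lattice-free polytopes. Basu, Hildebrand and Molinaro [6] prove that, in model (1) with $S=\mathbb Z^q$, extreme CGF's are dense among minimal ones for $q=2$ but not for $q\ge3$. To our knowledge, neither continuous rules nor the homotopy type of the whole family have been studied, even for lattices.

Our starting point comes from vector optimization, where Peleg [19] and Luc [15] proved contractibility theorems for efficient sets of convex sets. The results at a fixed $f$ in Section 3 adapt that idea to CGF's. We need a version in which the convex set moves as well.

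The sections are as follows.

- Section 2 fixes the topologies and recalls what we use from [10].
- Section 3 replaces Zorn's lemma by a continuous operation. This gives continuous rules (Theorem 3.3) and contractibility at a fixed point (Theorem 3.5).
- Section 4 shows that the full-dimensional maximal $S$-free sets form a space homotopy equivalent to $\Omega$ (Theorem 4.1).
- Section 5 shows that both results of Section 3 can fail for strongly minimal CGF's.
- Section 6 establishes the thresholds $q+1$ and $2^q$ for $S=\mathbb Z^q$.
- Section 7 lists some open questions.

## 2. Spaces of sets and functions: definitions and first results

### 2.1 The objects

An *$S$-free set* is a closed convex set whose interior is nonempty and disjoint from $S$. Thus all our $S$-free sets are full-dimensional. We write $\mathcal V$ for the family of inclusion-maximal ones, and

$$\mathcal V(f):=\{V\in\mathcal V: f\in\operatorname{int}V\}.$$

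For closed subsets of a metric space, $A_k\to A$ denotes Painlevé–Kuratowski convergence: each point of $A$ is a limit of points $a_k\in A_k$, and each cluster point of a sequence $a_k\in A_k$ lies in $A$. On closed subsets of $\mathbb R^q$ this convergence comes from a separable metrizable topology, which we give to $\mathcal V$.

Sublinear functions are always finite-valued. They form a closed convex cone in the Banach space of continuous positively homogeneous functions, normed by $\|\rho\|:=\max_{|u|=1}|\rho(u)|$. We put $\nu(r):=|r|$, the Euclidean norm.

A sublinear $\eta$ satisfies $-\eta(u)\le\eta(-u)$, so $\eta\le\rho$ implies $\|\eta\|\le\|\rho\|$. It is also $\|\eta\|$-Lipschitz. By the Arzelà–Ascoli theorem, bounded sets of sublinear functions are relatively compact.

A sublinear $\rho$ *represents* the closed convex neighborhood $V(\rho):=\{r:\rho(r)\le1\}$ of the origin. By [10, Thms. 2.3 and 2.5], every CGF is dominated by a sublinear one, and the sublinear CGF's at $f$ form the closed convex set

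$$\mathcal C(S,f):=\{\rho\text{ sublinear}:\ \rho(s-f)\ge1\text{ for all }s\in S\}.$$

Let $\mathcal C^+(S,f)$ consist of its nonnegative members. Both sets contain

$$\beta_f:=\nu/\operatorname{dist}(f,S).$$

A closed convex neighborhood $V\neq\mathbb R^q$ of the origin has exactly one nonnegative representation, its gauge $\gamma_V$. This is the support function $\sigma_{V^\circ}$ of the polar set. It also has a smallest representation $\mu_V$, and $\gamma_V=\max\{\mu_V,0\}$; see [5] and [10, Thm. 3.8].

Suppose $V$ is a polyhedron with irredundant description $d_i^\top r\le1$, so that the $d_i$ are the nonzero vertices of $V^\circ$. Then

$$\mu_V(r)=\max_i d_i^\top r. \tag{2}$$

Indeed, this function represents $V$. Any representation equals $d_i^\top r$ on the cone over the $i$th facet, and so by convexity majorizes $d_i^\top r$ everywhere.

Write $\operatorname{Min}Y$ for the set of pointwise-minimal elements of a set $Y$ of functions. The minimal and the strongly minimal CGF's at $f$ form the spaces

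$$\mathcal M(f):=\operatorname{Min}\mathcal C(S,f),\qquad \mathcal M^{s}(f):=\{\mu_{V-f}:V\in\mathcal V(f)\}.$$

We have $\mathcal M^s(f)\subset\mathcal M(f)$, and the inclusion can be strict [10, Prop. 4.3 and Ex. 4.5].

### 2.2 Two convergence lemmas

The first lemma is standard.

**Lemma 2.1 (Sets and gauges)** *Let $V_k,V$ be closed convex sets and $f\in\operatorname{int}V$.*

*(i) If $V_k\to V$, some ball around $f$ lies in $V_k$ for all large $k$. In particular, $\mathcal V(f)$ is open in $\mathcal V$.*

*(ii) Let $f_k\in\operatorname{int}V_k$ tend to $f$. Then $V_k\to V$ if and only if $\gamma_{V_k-f_k}\to\gamma_{V-f}$.*

*(iii) For every $f\in\Omega$, the map $V\mapsto\gamma_{V-f}$ is a homeomorphism from $\mathcal V(f)$ onto $\operatorname{Min}\mathcal C^+(S,f)$.*

PROOF. For (i), take a simplex in $V$ with $f$ in its interior and approximate its vertices by points of $V_k$.

For (ii), first suppose that gauges $\gamma_k$ converge to $\gamma$. Cluster points of sequences $r_k\in V(\gamma_k)$ lie in $V(\gamma)$, and each $r\in V(\gamma)$ is the limit of $r/\max\{1,\gamma_k(r)\}$. Hence $V(\gamma_k)\to V(\gamma)$. Conversely, if $V_k\to V$, the gauges $\gamma_{V_k-f_k}$ are bounded by (i). By what we just proved, each of their cluster points is a nonnegative representation of $V-f$, hence equals $\gamma_{V-f}$.

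Finally, $V\mapsto\gamma_{V-f}$ is an order-reversing bijection from the $S$-free neighborhoods of $f$ onto $\mathcal C^+(S,f)$. So (iii) follows from (ii). □

**Lemma 2.2 (Moving the data)** *Let $f_k\to f\in\Omega$.*

*(i) If all $f_k$ lie in $\Omega$, then $\mathcal C(S,f_k)\to\mathcal C(S,f)$.*

*(ii) If $S_k\to S$ and $f_k\notin S_k$, then $\mathcal C^+(S_k,f_k)\to\mathcal C^+(S,f)$.*

PROOF. In both cases the defining inequalities pass to the limit, which settles the condition on cluster points. It remains to approximate a given $\rho$ in the proposed limit set.

In case (i), subadditivity gives $\rho(s-f_k)\ge1-\|\rho\|\,|f_k-f|$ for all $s\in S$. Divide $\rho$ by this number, which tends to $1$.

In case (ii), fix $\delta>0$. We claim that $\rho+\delta\nu\in\mathcal C^+(S_k,f_k)$ for large $k$. Otherwise, along a subsequence, there are $s_k\in S_k$ with

$$\rho(s_k-f_k)+\delta|s_k-f_k|<1.$$

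Since $\rho\ge0$, these points are bounded. A cluster point $s$ lies in $S$ and satisfies $\rho(s-f)\le1-\delta|s-f|<1$, which is impossible. Now let $\delta$ tend to $0$ slowly enough with $k$. □

## 3. Continuous completion

We want to pass continuously from a CGF to a minimal one below it. Taken literally, this cannot be done.

**Example 3.1 (Some slack is necessary)** Take $S=\mathbb Z^2$ and $f=(\frac12,\frac12)$. For $0<\lambda<1$, the triangle

$$\{x\ge0:\lambda x_1+(1-\lambda)x_2\le1\}$$

is maximal lattice-free, so its gauge is a minimal CGF. As $\lambda\to0$, these gauges tend to the gauge of a half-strip, which is not minimal.

A map $\pi:\mathcal C(S,f)\to\mathcal M(f)$ with $\pi(\rho)\le\rho$ fixes the gauges of the triangles. If it were continuous, it would also fix their limit. So no such map is continuous. □

### 3.1 The completion operator

An arbitrarily small slack removes this obstacle. Define

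$$\Phi(\eta):=\int_{|u|=1}e^{\eta(u)}\,du,$$

using the uniform measure on the sphere. This functional is continuous and strictly convex. It is also strictly increasing for the pointwise order.

Let $Y$ be a closed convex set of sublinear functions. For $\rho\in Y$ and $\varepsilon\ge0$, set

$$\Pi(Y,\rho,\varepsilon):=\operatorname{argmin}\{\Phi(\eta):\eta\in Y,\ \eta\le\rho+\varepsilon\nu\}. \tag{3}$$

The feasible set is nonempty, convex and compact, so the minimizer exists and is unique. It belongs to $\operatorname{Min}Y$, because any element of $Y$ below it is feasible too. If $\rho\in\operatorname{Min}Y$, then $\Pi(Y,\rho,0)=\rho$.

**Lemma 3.2 (Continuity of $\Pi$)** *Let $Y_k\to Y$ be closed convex sets of sublinear functions. Let $\rho_k\in Y_k$ tend to $\rho$, and let $\varepsilon_k\ge0$ tend to $\varepsilon$. If $\varepsilon>0$ or $\rho\in\operatorname{Min}Y$, then*

$$\Pi(Y_k,\rho_k,\varepsilon_k)\to\Pi(Y,\rho,\varepsilon).$$

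PROOF. Call the two sides $\pi_k$ and $\pi$. The sequence $\pi_k$ is bounded, so it suffices to identify an arbitrary cluster point $\pi^*$. We have $\pi^*\in Y$ and $\pi^*\le\rho+\varepsilon\nu$. If $\varepsilon=0$ and $\rho$ is minimal, this gives $\pi^*=\rho=\pi$.

Suppose $\varepsilon>0$. For $0<\theta<1$, the function $\eta:=(1-\theta)\pi+\theta\rho$ lies in $Y$ and satisfies $\eta\le\rho+(1-\theta)\varepsilon\nu$. Choose $\eta_k\in Y_k$ tending to $\eta$. For large $k$ we have $\eta_k\le\rho_k+\varepsilon_k\nu$, hence $\Phi(\pi_k)\le\Phi(\eta_k)$.

It follows that $\Phi(\pi^*)\le\Phi(\eta)$, and letting $\theta\to0$ gives $\Phi(\pi^*)\le\Phi(\pi)$. Uniqueness in (3) yields $\pi^*=\pi$. □

### 3.2 Continuous rules

Fix $\delta>0$, put $\varepsilon_f:=\delta/\operatorname{dist}(f,S)$, and define

$$\rho_f:=\Pi\big(\mathcal C(S,f),\beta_f,\varepsilon_f\big),\qquad v(S,f):=f+V\big(\Pi(\mathcal C^+(S,f),\beta_f,\varepsilon_f)\big). \tag{4}$$

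**Theorem 3.3 (Continuous rules exist)** *The map $f\mapsto\rho_f$ is a continuous minimal rule, and $f\mapsto v(S,f)$ is a continuous set rule. Moreover:*

- *$v$ is jointly continuous in $(S,f)$;*
- *$v$ commutes with the isometries of $\mathbb R^q$;*
- *$v(S,f)$ contains the ball of radius $\operatorname{dist}(f,S)/(1+\delta)$ around $f$.*

PROOF. The number $\operatorname{dist}(f,S)$ is continuous in $(S,f)$. So maximality and continuity follow from Lemmas 2.1, 2.2 and 3.2. Both $\Phi$ and $\nu$ are invariant under orthogonal maps, and the minimizer in (3) is unique; this gives the statement on isometries. Finally, the gauge of $v(S,f)-f$ is at most $(1+\delta)\beta_f$. □

**Remark 3.4** Joint continuity in $(S,f)$ is impossible for minimal CGF's. At $f=0$, the only minimal CGF for $\{1,-k\}\subset\mathbb R$ is $\max\{r,-r/k\}$. Its limit $\max\{r,0\}$ is not minimal for the limit set $\{1\}$. □

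### 3.3 Contractibility

A metric space $M$ is an *absolute retract* if every continuous map into $M$ from a closed subset of a metric space extends continuously to the whole space. Such an $M$ is contractible and locally contractible.

We use Michael's theorem [16] in the following form. Given a lower semicontinuous map from a metric space to the nonempty closed convex subsets of a Banach space, every continuous selection on a closed subset extends to a continuous selection on the whole space.

**Theorem 3.5 (Extension and contractibility)**

*(i) Every continuous minimal rule, or set rule, defined on a relatively closed subset of $\Omega$ extends to a continuous rule of the same kind on $\Omega$.*

*(ii) For every $f\in\Omega$, the spaces $\mathcal M(f)$ and $\mathcal V(f)$ are absolute retracts. So is $\{V\in\mathcal V:V\supset W\}$, for every $S$-free set $W$.*

PROOF. Let $Z$ be a metric space and $A\subset Z$ a closed set. Let $Y_z$ ($z\in Z$) be nonempty closed convex sets of sublinear functions such that $Y_{z_k}\to Y_z$ whenever $z_k\to z$. Suppose that $g(z)\in\operatorname{Min}Y_z$ is continuous on $A$.

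Michael's theorem extends $g$ to a continuous selection $G(z)\in Y_z$. Then

$$z\mapsto\Pi\big(Y_z,\,G(z),\,\min\{1,\operatorname{dist}(z,A)\}\big)$$

is a selection of $\operatorname{Min}Y_z$ that extends $g$. It is continuous by Lemma 3.2, since the slack vanishes only where $G(z)$ is minimal.

For (i), take $Z=\Omega$ and $Y_z=\mathcal C(S,z)$ or $\mathcal C^+(S,z)$. For (ii), take $Y_z$ constant. The three cases correspond to $\mathcal C(S,f)$, to $\mathcal C^+(S,f)$, and to $\{\gamma\in\mathcal C^+(S,f):\gamma\le\gamma_{W-f}\}$ with $f\in\operatorname{int}W$. Lemma 2.1 translates gauges into sets. □

## 4. The homotopy type of the space of maximal S-free sets

We now drop the distinguished point $f$.

**Theorem 4.1** *For every nonempty closed $S\subsetneq\mathbb R^q$, the space $\mathcal V$ is homotopy equivalent to $\mathbb R^q\setminus S$. Every continuous set rule $\Omega\to\mathcal V$ is a homotopy equivalence.*

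PROOF. Assign to $V\in\mathcal V$ its Gaussian barycenter

$$c(V):=\int_Vx\,e^{-|x|^2}dx\Big/\int_Ve^{-|x|^2}dx .$$

A nonconstant affine function that is nonnegative on $V$ has a positive average there. Hence $c(V)\in\operatorname{int}V\subset\Omega$.

If $V_k\to V$, the indicator functions converge at every point outside $\operatorname{bd}V$, by Lemma 2.1(i) and the definition of set convergence. This boundary has measure zero, so $c:\mathcal V\to\Omega$ is continuous by dominated convergence.

Let $w$ be any continuous set rule. The segment from $f$ to $c(w(f))$ lies in $\operatorname{int}w(f)$, hence in $\Omega$. Therefore

$$c\circ w\ \text{ is homotopic to the identity of }\Omega. \tag{5}$$

Next, for $V\in\mathcal V$ and $t\in[0,1]$, put $f:=c(V)$ and

$$H(V,t):=f+\Big\{r:\ \Pi\big(\mathcal C^+(S,f),\ (1-t)\gamma_{V-f}+t\beta_f,\ t\varepsilon_f\big)(r)\le1\Big\}.$$

This set belongs to $\mathcal V$. The three arguments of $\Pi$ are continuous in $(V,t)$. For $t>0$ the slack is positive, and for $t=0$ the second argument is minimal. So Lemmas 3.2 and 2.1 show that $H$ is continuous.

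We have $H(V,0)=V$ and $H(V,1)=v(S,c(V))$. Together with (5) for $w=v(S,\cdot)$, this makes $c$ a homotopy equivalence. By (5) again, every continuous set rule is a homotopy inverse of $c$. □

In particular, two maximal $S$-free sets can be deformed into one another through maximal $S$-free sets exactly when their interiors lie in the same component of $\Omega$.

**Example 4.2** The theorem applies whether or not a description of $\mathcal V$ is known. In (c) and (d) we intersect the cone $S$ with the unit sphere and apply Alexander duality [12].

(a) *Lattices.* For $q\ge2$, the maximal lattice-free sets have the homotopy type of a wedge of countably many $(q-1)$-spheres.

(b) *Quadratic cones.* Let $S=\{x:x^\top Ax\le0\}$, where the symmetric matrix $A$ has $p\ge1$ positive eigenvalues. Then $\mathcal V$ has the homotopy type of the $(p-1)$-sphere.

(c) *Outer products* [8]. Let $S=\{xx^\top:x\in\mathbb R^n\}$ with $n\ge2$, in the space of symmetric matrices, so that $q=n(n+1)/2$. This is a cone over $\mathbb{RP}^{n-1}$. The reduced homology $\widetilde H_i(\mathcal V;\mathbb Z/2)$ is $\mathbb Z/2$ for $q-n-1\le i\le q-3$, and is zero otherwise.

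(d) *Complementarity* [10, Ex. 1.3]. Let $S=\{y\in\mathbb R^q_+:y_iy_j=0\text{ for }ij\in E\}$, where $E$ is a simple graph. This is a cone over the complex $\operatorname{Ind}(E)$ of stable sets, and $\widetilde H_i(\mathcal V)\cong\widetilde H^{\,q-2-i}(\operatorname{Ind}(E))$. □

The topology of $\Omega$ also forces a continuous rule to use certain sets. We will need the following instance twice.

**Lemma 4.3 (Every direction occurs)** *Suppose that $0\in S$ and that a sphere $\Sigma$ centered at $0$ lies in $\Omega$. Let $f\mapsto V_f$ be a continuous set rule on $\Sigma$. For every $u\ne0$ there is $f\in\Sigma$ with $V_f\subset\{x:u^\top x\ge0\}$.*

PROOF. Otherwise each $V_f$ has an interior point in the open half-space $u^\top x<0$. By Lemma 2.1(i), that point remains interior for nearby $f$. A partition of unity then gives a continuous map $x(f)\in\operatorname{int}V_f$ with $u^\top x(f)<0$.

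The segments $[f,x(f)]$ avoid $0\in S$. So the inclusion $\Sigma\to\mathbb R^q\setminus\{0\}$ is homotopic to a map into an open half-space, and hence to a constant. This is false. □

## 5. Strong minimality

The map $\mu_{V-f}\mapsto V$ is a continuous bijection from $\mathcal M^s(f)$ onto $\mathcal V(f)$, and $\mathcal M^s(f)$ is a subspace of $\mathcal M(f)$. Both $\mathcal V(f)$ and $\mathcal M(f)$ are contractible. When $\mathcal M^s(f)=\mathcal M(f)$, the strongly minimal CGF's are therefore contractible too. This happens for example if $S$ is bounded and $f\in\operatorname{conv}S$ [10, Thm. 5.1].

In general, neither continuous rules nor contractibility survive.

**Theorem 5.1 (No continuous strongly minimal rule)** *The set*

$$S=\{0\}\cup\{x:x_1\ge1\}\cup\{x:x_2\ge1\}\subset\mathbb R^2$$

*has no continuous strongly minimal rule, even on the circle $\Sigma=\{f:|f|=\frac12\}$.*

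PROOF. Separating an $S$-free set from $0$ shows that it lies in one of the sets

$$W_u:=\{x: x_1\le1,\ x_2\le1,\ u^\top x\ge0\},\qquad|u|=1 .$$

The only unit vector $u'$ with $W_u\subset\{x:u'^\top x\ge0\}$ is $u$ itself. So the $W_u$ are pairwise incomparable, they are exactly the maximal $S$-free sets, and $W_{u_k}\to W_u$ implies $u_k\to u$.

Suppose that $\rho_f=\mu_{W_{u(f)}-f}$ is continuous on $\Sigma$. The gauges $\max\{\rho_f,0\}$ are then continuous, hence so is $u(f)$. By Lemma 4.3, $u(f)$ takes every value on the unit circle. Thus

$$N:=\{f\in\Sigma: u_1(f)<0,\ u_2(f)<0\}$$

is open, nonempty and different from $\Sigma$. We show that it is closed, which contradicts the connectedness of $\Sigma$.

For $f\in N$, both $x_1\le1$ and $x_2\le1$ define facets of $W_{u(f)}$. By (2),

$$\rho_f(r)\ge\frac{r_i}{1-f_i}\qquad\text{for all }r\text{ and }i=1,2. \tag{6}$$

By continuity, (6) holds on the closure of $N$. At a point $f$ of this closure outside $N$, the vector $u(f)$ is $(-1,0)$ or $(0,-1)$; by symmetry, assume the former. Then $f_1<0$, $W_{u(f)}=\{x_1\le0,\ x_2\le1\}$, and

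$$\rho_f(r)=\max\Big\{\frac{r_1}{|f_1|},\ \frac{r_2}{1-f_2}\Big\}.$$

At $r=(-1,-M)$ with $M$ large, this equals $-1/|f_1|$. That is smaller than $-1/(1-f_1)$, contradicting (6). □

By Theorem 3.3, this $S$ does have continuous minimal rules. Each of them must therefore use a minimal CGF that represents a non-maximal $S$-free set. So the extra minimal functions discovered in [10] can be indispensable for continuity.

The next result shows how far $\mathcal M^s(f)$ can be from contractible.

**Theorem 5.2 (Universality)** *Let $K$ be a nonempty finite simplicial complex. There are a dimension $q$ and a finite union of polyhedra $S\subset\mathbb R^q\setminus\{0\}$, with $\operatorname{conv}S=\mathbb R^q$, such that $\mathcal M^s(0)$ has an open and closed subset homotopy equivalent to $K$.*

PROOF. *Step 1: a model of $K$.* Label the vertices of $K$ within $\{1,\dots,n\}$, leaving at least one label unused. Let $\tau_1,\dots,\tau_m$ be the nonempty subsets of $\{1,\dots,n\}$ that are not faces of $K$; thus $m\ge1$. In the standard simplex $\Delta\subset\mathbb R^n$, define

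$$A_j:=\{t\in\Delta: t_i=\max_l t_l\text{ for all }i\in\tau_j\},\qquad U:=\Delta\setminus\bigcup_jA_j .$$

Each $A_j$ is a nonempty polytope. A point lies in $U$ exactly when the indices of its largest coordinates form a face of $K$. So $U$ is the union of the convex sets

$$\{t\in\Delta:t_i>t_l\text{ for all }i\in F,\ l\notin F\},$$

where $F$ ranges over the nonempty faces of $K$. These sets are open in $\Delta$, and a collection of them has a common point exactly when the faces form a chain. Their nerve is thus the barycentric subdivision of $K$. By the nerve theorem [12], $U$ is homotopy equivalent to $K$.

*Step 2: the set $S$.* Work in $\mathbb R^q=\mathbb R^n\times\mathbb R^m$, with $\Delta$ in the first factor. Let $g_1,\dots,g_m$ be the unit vectors of the second factor. Put

$$B_j:=2g_j-A_j,\qquad P:=\operatorname{conv}\big(\{g_1,\dots,g_m\}\cup B_1\cup\dots\cup B_m\big),$$

$$C:=\{r:r_1,\dots,r_n\ge\tfrac12\},\qquad S:=\{r:\sigma_P(r)\ge1\}\cup C .$$

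The first part of $S$ is a finite union of half-spaces. It contains two half-spaces with nonparallel boundaries, so $\operatorname{conv}S=\mathbb R^q$.

Let $V$ be a closed convex neighborhood of $0$. Its interior misses the first part of $S$ exactly when $P\subset V^\circ$. By separation, it misses $C$ exactly when some $d\in V^\circ$ has $\inf_{r\in C}d^\top r=1$, that is, when $V^\circ$ meets $2\Delta$. Thus $V$ is $S$-free exactly when $V^\circ$ contains one of the polytopes

$$G_t:=\operatorname{conv}(\{0,2t\}\cup P),\qquad t\in\Delta .$$

The coordinate sum is $1$ on $P$, so $2t$ is the only point of $G_t$ with coordinate sum $2$. Hence the $G_t$ are pairwise incomparable, and $\mathcal V(0)=\{G_t^\circ:t\in\Delta\}$. By (2), the corresponding strongly minimal CGF $\mu_t$ is the support function of the set of nonzero vertices of $G_t$.

*Step 3: the vertices of $G_t$.* The point $2t$ is a vertex. So are the vertices of $B_j$, since $B_j$ is the face on which the $g_j$-coordinate is largest.

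Now try to write $g_j$ as a convex combination of the other generators. No weight can fall on $g_l$ or $B_l$ for $l\ne j$, because the $g_l$-coordinate must vanish. So the combination reads

$$g_j=\alpha\,(2t)+\beta\,(2g_j-a)+(1-\alpha-\beta)\,0,\qquad a\in A_j .$$

This holds exactly when $\beta=\frac12$, $\alpha=\frac14$ and $a=t$. Therefore $g_j$ is a vertex of $G_t$ if and only if $t\notin A_j$.

The weight of $0$ in this combination is necessarily $\frac14$. So the same computation shows that $g_j$ lies outside the polytope

$$Q_j:=\operatorname{conv}\big(2\Delta\cup\{g_l:l\ne j\}\cup B_1\cup\dots\cup B_m\big).$$

*Conclusion.* If $t\notin A_j$, then $\mu_t(r)\ge g_j^\top r$ for all $r$. If $t\in A_j$, then $\mu_t\le\sigma_{Q_j}$. These two conditions on a function are closed, and they are incompatible because $g_j\notin Q_j$. Hence $\{\mu_t:t\notin A_j\}$ is open and closed in $\mathcal M^s(0)$. Intersecting over $j$, the same holds for $\{\mu_t:t\in U\}$.

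For $t\in U$ we have $\mu_t(r)=\max\{\sigma_P(r),\,2t^\top r\}$. This formula is continuous and injective in $t$ on the compact set $\Delta$. So $\{\mu_t:t\in U\}$ is homeomorphic to $U$. □

## 6. The integer lattice: two thresholds

In this section $S=\mathbb Z^q$. We use the following description [14, 4]. A lattice-free set is maximal exactly when it is a polyhedron with an integer point in the relative interior of each facet. It is then the sum of a polytope and a rational linear subspace, and it has at most $2^q$ facets.

In particular, no lattice-free set has a full-dimensional recession cone. All sublinear CGF's are therefore nonnegative [10, Lem. 3.2], and the three kinds of rules coincide.

Let $\mathcal V^k$ consist of the members of $\mathcal V$ with at most $k$ facets, and put $\mathcal V^k(f):=\mathcal V^k\cap\mathcal V(f)$. By (2), these correspond to minimal CGF's with at most $k$ linear pieces.

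### 6.1 A continuous Gomory function for q rows

Weighted averages of the $q$ one-row Gomory functions are gauges of cross-polytopes or of cylinders over them; such sets appear in [1, 7]. With suitable weights they give a continuous rule. But it has up to $2^q$ pieces, and its cuts are implied by one-row cuts. We now give a rule with at most $q+1$ pieces whose functions are all extreme.

For $f\notin\mathbb Z^q$ and $j=1,\dots,q$, let

$$\varphi_j:=f_j-\lfloor f_j\rfloor,\qquad\lambda_j:=\min\{\varphi_j,1-\varphi_j\}.$$

Put $\lambda_0:=0$, and read every term with a factor $\lambda_0$ as zero. With $a_+:=\max\{a,0\}$, define

$$\psi_f(r):=\max_{0\le i\le q}\ \frac{\sum_{j=1}^q(\lambda_j-\lambda_i)_+\,r_j\;-\;\lambda_ir_i}{\sum_{j=1}^q(\lambda_j-\lambda_i)_+\,(1-\varphi_j)\;+\;\lambda_i\varphi_i}. \tag{7}$$

For $q=1$ this is Gomory's function. For $f=(\frac12,\frac14)$ it comes from the triangle with vertices $(0,3)$, $(0,-1)$ and $(\frac43,\frac13)$. As $f_2\to0$, this triangle opens into the strip $0\le x_1\le1$.

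**Theorem 6.1 (The threshold $q+1$)**

*(i) Formula (7) is a continuous minimal rule on $\mathbb R^q\setminus\mathbb Z^q$. Each $\psi_f$ is an extreme point of $\mathcal C(\mathbb Z^q,f)$.*

*(ii) Every continuous set rule uses a bounded set somewhere on each sphere of radius less than $1$ around an integer point.*

*Hence a continuous set rule with values in $\mathcal V^k$ exists if and only if $k\ge q+1$.*

PROOF. *Continuity.* If $\lambda_i>0$, then $\varphi_i>0$ and the $i$th denominator is positive. If $\lambda_i=0$, that denominator is $\sum_j\lambda_j(1-\varphi_j)$, which is positive because $f\notin\mathbb Z^q$.

Each $\lambda_j$ is continuous in $f$. The bounded function $\varphi_j$ is discontinuous only where $\lambda_j=0$, and in (7) it always carries a continuous factor lying between $0$ and $\lambda_j$. So $f\mapsto\psi_f$ is continuous.

*Validity.* By periodicity, assume $f=\varphi$. Then $f+V(\psi_f)$ is the polyhedron $W$ defined by

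$$\ell_i(x):=\sum_{j=1}^q(\lambda_j-\lambda_i)_+(x_j-1)-\lambda_ix_i\le0,\qquad i=0,\dots,q .$$

Let $x\in\mathbb Z^q$. If all $x_j\ge1$, then $\ell_0(x)\ge0$. Otherwise, among the indices with $x_i\le0$, take one with the largest $\lambda_i$. Every $j$ with $\lambda_j>\lambda_i$ then has $x_j\ge1$, so $\ell_i(x)\ge0$. No $\ell_i$ is constant, so $x\notin\operatorname{int}W$.

*Minimality.* Let $J:=\{j:\lambda_j>0\}$ and $I:=J\cup\{0\}$. For $i\notin J$ we have $\ell_i=\ell_0$, so only the indices in $I$ matter. Put $p_0:=(1,\dots,1)$ and $p_i:=p_0-e_i$ for $i\in J$, where $e_i$ is the $i$th unit vector. For $i,l\in I$, substitution gives

$$\ell_i(p_i)=0,\qquad\ell_l(p_i)=-\max\{\lambda_i,\lambda_l\}<0\quad(l\ne i).$$

Thus $W$ has $|J|+1$ facets, and $p_i$ lies in the relative interior of the $i$th one. So $W$ is maximal and $\psi_f$ is minimal.

*Extremality.* We follow the usual argument for simplices; see [11] for triangles. The $\ell_i$ involve only the coordinates in $J$. The linear parts of the $\ell_i$ with $i\in J$ form a nonsingular triangular system when ordered by $\lambda_i$. Hence the lineality space of $W$ is $L=\operatorname{span}\{e_j:j\notin J\}$. Modulo $L$, the set $W$ is a $|J|$-dimensional polytope with $|J|+1$ facets, that is, a simplex.

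Suppose $\psi_f=\frac12(\rho'+\rho'')$ with $\rho',\rho''\in\mathcal C(\mathbb Z^q,f)$. Both functions are nonnegative, so both vanish on $L$ and are invariant along $L$. We work modulo $L$.

Let $w_l$ ($l\in I$) be the vertices of $W-f$. On the cone over each facet, $\psi_f$ is linear, hence so are the convex functions $\rho'$ and $\rho''$. At $p_i-f$ both are at least $1$ and their average is $1$, so both equal $1$. Writing $p_i-f=\sum_l\alpha_{il}w_l$ in barycentric coordinates, we get

$$\sum_{l\in I}\alpha_{il}\big(\rho'(w_l)-1\big)=0\qquad(i\in I).$$

The $p_i$ are affinely independent modulo $L$, so the matrix $(\alpha_{il})$ is nonsingular. Thus $\rho'(w_l)=1$ for all $l$, and $\rho'=\psi_f$.

*The lower bound.* By translation, take the sphere centered at $0$. Apply Lemma 4.3 with a vector $u$ whose coordinates are linearly independent over $\mathbb Q$. Some $V_f$ lies in $\{x:u^\top x\ge0\}$. Its lineality space is rational and orthogonal to $u$, hence zero. So $V_f$ is a $q$-dimensional polytope and has at least $q+1$ facets. □

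### 6.2 The homotopy type needs all facet numbers

By Theorems 4.1 and 6.1, the identity of $\mathcal V$ is homotopic to a map with values in $\mathcal V^{q+1}$. One might expect the inclusion of $\mathcal V^{q+1}$ to be a homotopy equivalence. For $q\ge2$ it is not. In fact, deleting only the sets with exactly $2^q$ facets already changes the topology.

**Theorem 6.2 (The threshold $2^q$)** *Let $k\ge1$ and $\bar f:=(\frac12,\dots,\frac12)$. The following are equivalent:*

*(i) the inclusion $\mathcal V^k\to\mathcal V$ is a homotopy equivalence;*

*(ii) the minimal CGF's at $\bar f$ with at most $k$ linear pieces form a contractible space;*

*(iii) $k\ge2^q$.*

The proof reduces the question to sets that share the reflection symmetries of the unit cube. We use the following case of Smith's theorem [9, Chap. III, §7], where $\check H^*$ is Čech cohomology with coefficients in $\mathbb Z/2$.

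> Let $X$ be a metrizable space of finite covering dimension, $\theta$ a continuous involution of $X$, and $A\subset X$ a closed invariant set. If $\check H^*(X,A)=0$, then the fixed-point sets satisfy $\check H^*(X^\theta,A^\theta)=0$.

Two lemmas prepare its application.

**Lemma 6.3** *The space $\mathcal V$ has finite covering dimension, and $\mathcal V^k$ is closed in it.*

PROOF. The open sets $\mathcal V(f)$ cover the separable metrizable space $\mathcal V$. So it suffices to prove both statements in each $\mathcal V(f)$, with a dimension bound independent of $f$.

By Lemma 2.1, the map $V\mapsto(V-f)^\circ$ embeds $\mathcal V(f)$ into the space of polytopes with the Hausdorff metric. The origin is in the relative interior of $(V-f)^\circ$, so the vertices of this polytope correspond to the facets of $V$. A limit of polytopes with at most $k$ vertices has at most $k$ vertices, which proves closedness.

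Among polytopes with exactly $j$ vertices, the vertex set varies continuously. These polytopes therefore form a space that embeds locally in $\mathbb R^{qj}$ and has dimension at most $qj$. Only $j\le2^q$ occurs. The inequality $\dim(A\cup B)\le\dim A+\dim B+1$ for separable metric spaces [13] gives the required bound. □

Let $\theta_i$ be the reflection that replaces $x_i$ by $1-x_i$. These $q$ commuting involutions preserve $\mathbb Z^q$ and fix $\bar f$. They act continuously on $\mathcal V$ and preserve the number of facets. Let $\Delta$ now denote the standard simplex in $\mathbb R^q$.

**Lemma 6.4 (Symmetric maximal sets)** *The members of $\mathcal V$ fixed by all the $\theta_i$ are the sets*

$$O_t:=\Big\{x:\sum_{i=1}^qt_i\,|2x_i-1|\le1\Big\},\qquad t\in\Delta .$$

*The map $t\mapsto O_t$ is a homeomorphism onto this fixed set. If $t$ has $j$ nonzero coordinates, then $O_t$ has $2^j$ facets.*

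PROOF. The set $O_t$ is symmetric. It is lattice-free because $|2x_i-1|\ge1$ for integer $x_i$. It has one inequality for each sign pattern on the support of $t$. A $0/1$ point with that pattern satisfies this inequality with equality and the others strictly. So $O_t$ is maximal and has $2^j$ facets.

Conversely, let $V\in\mathcal V$ be symmetric. Averaging the orbit of an interior point shows that $\bar f\in\operatorname{int}V$. Separating $V$ from $(1,\dots,1)$ gives $d\in(V-\bar f)^\circ$ with $\sum_id_i\ge2$.

This polar is invariant under sign changes and contains $0$. So it contains $2t$ for some $t\in\Delta$, together with all its sign changes. This means $V\subset O_t$, and maximality gives $V=O_t$.

Finally, $t\mapsto O_t$ is injective and, by Lemma 2.1, continuous on the compact set $\Delta$. □

PROOF OF THEOREM 6.2. The space in (ii) is homeomorphic to $\mathcal V^k(\bar f)$. If $k\ge2^q$, then $\mathcal V^k=\mathcal V$. So (i) is trivial and (ii) follows from Theorem 3.5.

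Let $k<2^q$, and suppose that (i) or (ii) holds. Take $(X,A)=(\mathcal V,\mathcal V^k)$ in the first case and $(X,A)=(\mathcal V(\bar f),\mathcal V^k(\bar f))$ in the second. Since $\mathcal V(\bar f)$ is contractible, the inclusion $A\to X$ is a homotopy equivalence in both cases. Hence $\check H^*(X,A)=0$.

By Lemma 6.3, Smith's theorem applies to $\theta_1$. The resulting fixed pair satisfies the same hypotheses and is invariant under $\theta_2$, and we continue in this way. After $q$ steps, Lemma 6.4 gives

$$\check H^*(\Delta,\Delta_m)=0,\qquad m:=\lfloor\log_2k\rfloor\le q-1,$$

where $\Delta_m$ consists of the points of $\Delta$ with at most $m$ nonzero coordinates. But this pair of finite complexes has Euler characteristic

$$\sum_{j=m+1}^q(-1)^{j-1}\binom qj=(-1)^m\binom{q-1}m\ne0,$$

a contradiction. □

## 7. Conclusion and perspectives

For every nonempty closed $S\ne\mathbb R^q$, minimal CGF's and maximal $S$-free sets can be selected continuously, and the full-dimensional maximal $S$-free sets have the homotopy type of the complement of $S$. Strong minimality can be incompatible with continuity. For the integer lattice, $q+1$ facets suffice to select, but $2^q$ are needed to recover the topology. We close with three questions.

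**Question 1.** Which sets $S$ have a continuous strongly minimal rule? It suffices that $\mathcal M^s(f)=\mathcal M(f)$ for all $f$, and Theorem 5.1 shows that some hypothesis is needed.

**Question 2.** Does every closed discrete $S\subset\mathbb R^q$ have a continuous set rule whose number of facets is bounded in terms of $q$ alone?

**Question 3.** What is the homotopy type of $\mathcal V^k(f)$ for $S=\mathbb Z^q$ and $k<2^q$? Our proof of non-contractibility uses the symmetry of $\bar f$, and it does not cover a general $f$.
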